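# When do larger batches give lighter tails? The threshold (3−d)/2 for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression with standard Gaussian data in dimension $d$, the tail index $\alpha$ of Stochastic Gradient Descent (SGD) is known to decrease with the step size and to increase with the batch size as long as $\alpha\ge1$. We determine what happens below one. Monotonicity in the step size always persists. Monotonicity in the batch size persists down to $\alpha=(3-d)/2$ and no further, so it holds without restriction exactly when $d\ge3$. We deduce a criterion for Gaussian data with an arbitrary covariance matrix: SGD can be stable at a step size at which gradient descent diverges if and only if the largest eigenvalue has multiplicity at most two.

## 1 Introduction

#### Stochastic Gradient Descent

Consider least squares regression with i.i.d. observations $(a_i,y_i)\in\mathbb R^d\times\mathbb R$. If SGD uses the step size $\eta>0$ and $b$ fresh observations per step, its error obeys the affine recursion
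$$X_n=A_nX_{n-1}+B_n .\tag{1.1}$$
The pairs $(A_n,B_n)$ are i.i.d., and $A_n$ is distributed as
$$A=I-\xi H,\qquad H=\sum_{i=1}^b a_ia_i^\top,\qquad \xi=\eta/b .$$
When the top Lyapunov exponent $\gamma$ of these matrices is negative, (1.1) has a stationary solution $R$. Even for Gaussian data, $\mathbb P(|R|>t)$ decays only like a power $t^{-\alpha}$, see [4, 7, 8].

A guiding principle in this area is that large steps and small batches make the tails heavier. For standard Gaussian $a_i$, Gürbüzbalaban, Şimşekli and Zhu [7] proved this in the range $\alpha\ge1$. Damek and Mentemeier [4] completed the argument and treated the step size for rotationally invariant laws, in the range $\alpha>1$. They point out that their method gives no regularity below one, and that the set of stable step sizes is in general hard to determine.

Both papers use the convexity of $x\mapsto|x|^\alpha$. We ask whether the barrier at one belongs to the proof or to the algorithm. *Down to which value of the tail index does a larger batch give lighter tails? Can a finite batch even be more stable than the exact gradient?*

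#### Summary of results

For standard Gaussian data, the stable step sizes form an interval, on which $\alpha$ is analytic and decreases from $\infty$ to $0$ (Theorem 3.1). For the batch size there is a true barrier, and it lies at
$$\alpha=\frac{3-d}{2}$$
(Theorem 3.2). Thus the known range is optimal for $d=1$, it extends exactly to $\alpha\ge1/2$ for $d=2$, and no restriction is needed for $d\ge3$.

For $d\ge3$ we also show that the critical step size for almost sure stability lies between $2b/(b+d+1)$ and $2b/(b+d-3)$, with both constants optimal (Theorem 3.3). Finally, Theorem 3.4 answers the second question for every covariance matrix. There the multiplicity of the top eigenvalue plays the role of $d$.

Mean square stability is classical for Gaussian data, see [5], and [13] for mini-batches. That it differs from almost sure stability was stressed in [12] for scalar adaptive filters and in [14] for SGD. It is noted in [11] that the mean square stable region is monotone in $\eta$ and $b$, while the almost surely stable region need not be.

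Stabilization by noise is well known for diffusions [1], and so is the dependence of the sign of the Lyapunov exponent on the dimension for isotropic flows [2, 10]. The second order computation behind that dependence suggests the number $(3-d)/2$ as $b\to\infty$. Our main task is to prove that this number is the exact threshold for all batch sizes.

Section 2 fixes the notation, Section 3 contains the statements, and Sections 4–6 contain the proofs.

## 2 Assumptions, Notations and Preliminaries

#### The models

Throughout, $a_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Except in Theorem 3.4 and Section 6, we take $\Sigma=I$. Put
$$\gamma=\lim_{n\to\infty}\frac1n\,\mathbb E\log\|A_n\cdots A_1\|,\qquad k(s)=\lim_{n\to\infty}\big(\mathbb E\|A_n\cdots A_1\|^s\big)^{1/n}.$$
The function $k$ is log-convex, $k(0)=1$ and $s\gamma\le\log k(s)$. We call $(\eta,b)$ *stable* if $\gamma<0$. The *tail index* $\alpha(\eta,b)$ is then the positive root of $k(s)=1$.

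For Gaussian labels, this root is the exponent in the tail of $R$. This follows from [6], whose hypotheses are checked in [4]; for $d=1$ see [3]. Our proofs use only the definition through $k$.

#### Preliminaries

Let $g_p(v)=v^{p-1}e^{-v}/\Gamma(p)$, $v>0$, be the gamma density, and write
$$p=\frac b2,\qquad q=\frac{d-1}2,\qquad c=p+q,\qquad \lambda=\frac b\eta,\qquad \zeta=\frac2\lambda=\frac\eta p .$$
Let $V$ and $W$ be independent with densities $g_p$ and $g_q$, where $W=0$ if $d=1$. Define
$$D(v,w)=(1-\zeta v)^2+\zeta^2vw .$$

**Proposition 2.1.** *If $\Sigma=I$, then $k(s)=\mathbb E\,D(V,W)^{s/2}$ and $\gamma=\frac12\mathbb E\log D(V,W)$.*

*Source.* See [7, Theorem 3] with its supplement, and [4, Theorem 3.6]. We recall the reason. By rotational invariance, $|A_n\cdots A_1x|$ is a product of $n$ independent copies of $|Ae_1|$ for every unit vector $x$. The first coordinate of $He_1$ has the law of $2V$. Given this coordinate, the others are independent and $\mathcal N(0,2V)$. ∎

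To treat $\gamma$ and $k$ together, let
$$\varphi_s(t)=\tfrac2s\,(t^{s/2}-1),\qquad\varphi_0(t)=\log t,\qquad L_s(\eta,b)=\mathbb E\,\varphi_s(D(V,W)).$$
Then $L_s=\frac2s(k(s)-1)$ and $L_0=2\gamma$. This definition makes sense for real $b>0$. Since $\varphi_s(t)$ is strictly increasing in $s$ for $t\ne1$, so is $L_s$.

We shall often use the simplest variation diminishing argument, see [9]. If $F(t)\,(\omega(t)-\omega_0)\ge0$ for all $t$, then
$$\int F\omega\ \ge\ \omega_0\int F .\tag{2.1}$$
In particular, reweighting a probability density by a decreasing function lowers its mean, and reweighting by an increasing function raises it.

## 3 Main results

### 3.1 How does the tail index depend on the step size?

**Theorem 3.1.** *Let $\Sigma=I$ and $b,d\in\mathbb N$. For every $s\ge0$ there is $\eta_s=\eta_s(b,d)\in(0,\infty)$ such that $L_s(\eta,b)$ has the sign of $\eta-\eta_s$. In particular, the set of stable step sizes is $(0,\eta_0)$. The map $\eta\mapsto\alpha(\eta,b)$ is a real analytic bijection from $(0,\eta_0)$ onto $(0,\infty)$ with negative derivative. Its inverse is $s\mapsto\eta_s$.*

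For the Gaussian model, this extends [4, Theorem 3.8] from $(0,\eta_1)$ to the whole stable range.

### 3.2 How does the tail index depend on the batch size?

The following is our main result.

**Theorem 3.2.** *Let $\Sigma=I$, $d\in\mathbb N$ and $s\ge0$. The sequence $(\eta_s(b,d))_{b\in\mathbb N}$ converges to $2$. It is strictly increasing if and only if $s\ge(3-d)/2$. In terms of the tail index, the following holds.*

1. *If $(\eta,b)$ is stable and $\alpha(\eta,b)\ge(3-d)/2$, then $(\eta,b+1)$ is stable and $\alpha(\eta,b+1)>\alpha(\eta,b)$.*
2. *If $0<s<(3-d)/2$, then for every large $b$ there is a stable pair $(\eta,b)$ with $\eta>2$ and $\alpha(\eta,b)=s$. At this step size, $\gamma>0$ for all sufficiently large batches.*

**Remark.** The vector $He_1$ has variance $2b$ along $e_1$ and variance $b$ in each of the other $d-1$ directions. The corresponding eigenvalues of the Hessian of $|x|^s$ at $e_1$ are $s(s-1)$ and $s$. To second order, the effect of the noise therefore has the sign of $2(s-1)+d-1$. This is where the threshold comes from.

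**Remark.** For $s\ge1$, Jensen's inequality shows that $L_s$ decreases in $b$ at every step size. This is not true in the whole range of Theorem 3.2. For $d=3$ and $\eta\to\infty$,
$$L_0-2\log\eta\ \longrightarrow\ \psi(p)+\psi(p+1)-2\log p,\qquad\psi=\Gamma'/\Gamma,$$
and the limit is larger for $b=2$ than for $b=1$. A proof must therefore use the size of $\eta$.

### 3.3 The edge of stability

**Theorem 3.3.** *Let $\Sigma=I$. For fixed $s\ge0$, as $b+d\to\infty$,*
$$\frac{2b}{\eta_s(b,d)}=b+d+1-2(2-s)\,\frac{b+2}{b+d+1}+O\big((b+d)^{-1/2}\big).\tag{3.1}$$
*For all $d\ge3$ and $b\in\mathbb N$,*
$$\frac{2b}{b+d+1}<\eta_0(b,d)<\frac{2b}{b+d-3}.\tag{3.2}$$

The lower bound in (3.2) is the known mean square threshold. By (3.1), the constant $+1$ is approached as $d\to\infty$, and the constant $-3$ is approached as $b\to\infty$.

We now drop rotational invariance. Rescaling $\eta$, we may assume $\|\Sigma\|=1$. Gradient descent with the exact gradient then diverges for $\eta>2$.

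**Theorem 3.4.** *Let $\Sigma$ be positive definite with largest eigenvalue $1$, of multiplicity $r$.*

1. *If $r\ge3$, then $\gamma>0$ for all $b\in\mathbb N$ and all $\eta\ge2b/(b+r-3)$, hence for all $\eta\ge2$.*
2. *If $r\le2$, then every stable pair $(\eta,b)$ with $\eta\ge2$ has $\alpha<(3-r)/2$.*
3. *If $r\le2$ and $0<s<(3-r)/2$, then for every large $b$ there is a neighbourhood of $\eta=2$ in which $(\eta,b)$ is stable and $\alpha>s$.*

Thus sampling noise can stabilize a divergent gradient descent exactly when $r\le2$. The supremum of the tail indices that occur in this way is $1$ for $r=1$ and $1/2$ for $r=2$. We do not know whether Theorem 3.1 extends to every $\Sigma$.

## 4 The step size: Proofs of Theorem 3.1 and of (3.1)

Put $\beta=V/(V+W)$ and $\tau=(V+W)/\lambda$. These variables are independent, $\beta$ has the law $\mathrm{Beta}(p,q)$, and $\lambda\tau$ has density $g_c$. For $d=1$ we have $\beta=1$. The starting point is the identity
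$$D(V,W)=1+4\beta\tau(\tau-1)=(1-\beta)+\beta(2\tau-1)^2 .\tag{4.1}$$
Whether a step expands or contracts is thus decided by $\tau$ alone.

Let $\tilde\beta\sim\mathrm{Beta}(p+1,q)$ be the size-biased version of $\beta$, and define
$$\Psi_s(t)=\mathbb E\,\frac{\varphi_s\big(1+4\tilde\beta\,t(t-1)\big)}{4\tilde\beta},\qquad t>0 .$$
Then
$$L_s=4\,\mathbb E\beta\cdot\mathbb E\Psi_s(\tau).\tag{4.2}$$
The function $\Psi_s$ is negative on $(0,1)$ and positive on $(1,\infty)$. On $(0,1)$ it is symmetric about $1/2$.

*Proof of Theorem 3.1.* By (4.2), $L_s$ is a positive multiple of
$$J(\lambda,s)=\int_0^\infty\Psi_s(t)\,t^{c-1}e^{-\lambda(t-1)}\,dt .$$
By (4.1), $D$ lies between $1$ and $(2\tau-1)^2$. Hence $J$ is real analytic on $(0,\infty)\times(-1,\infty)$ and may be differentiated under the integral.

Since $\Psi_s(t)$ has the sign of $t-1$, we have $\partial_\lambda J<0$. Monotone convergence on $(0,1)$ and on $(1,\infty)$ shows that $J\to+\infty$ as $\lambda\to0$ and $J\to-\infty$ as $\lambda\to\infty$. So $J(\cdot,s)$ has a unique zero $\lambda_s=\lambda_s(b,d)$, and $\eta_s=b/\lambda_s$ has the first asserted property.

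We also have $\partial_sJ>0$. By the implicit function theorem, $s\mapsto\eta_s$ is analytic on $[0,\infty)$ with negative derivative. For every $\eta$ we have $\mathbb P(D>1)>0$, so $k(s)\to\infty$ as $s\to\infty$. Therefore $\eta_s\to0$. Finally, $\alpha(\eta,b)=s$ is equivalent to $\eta=\eta_s$. ∎

The next lemma allows us to trade dimension for batch size.

**Lemma 4.1.** *Let $0\le s\le2$. Then $\Psi_s(t)$ is nonincreasing in $p$, nondecreasing in $q$, and*
$$\Psi_s(t)\ge\tfrac14\varphi_s\big((2t-1)^2\big).\tag{4.3}$$
*Moreover, $\lambda_s(b,d+1)\ge\lambda_s(b+1,d)$.*

*Proof.* The function $\varphi_s$ is concave and vanishes at $1$. Hence $u\mapsto\varphi_s(1+uy)/u$ is nonincreasing on $(0,1]$ for every $y\ge-1$. The variable $\tilde\beta$ is at most $1$, stochastically increasing in $p$, and stochastically decreasing in $q$. This gives the assertions about $\Psi_s$. The pairs $(b,d+1)$ and $(b+1,d)$ have the same value of $c$, so $J$ is at least as large for the first pair as for the second. ∎

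*Proof of (3.1).* Let $\bar\beta=\mathbb E\tilde\beta=(b+2)/(b+d+1)$. For $|t-1|\le1/4$, Taylor's formula gives, uniformly in $b$ and $d$,
$$\Psi_s(t)=(t-1)+\big(1-(2-s)\bar\beta\big)(t-1)^2+O(|t-1|^3).$$
Since $\varphi_s$ is concave or convex, $\Psi_s(t)$ always lies between $t(t-1)$ and $\frac14\varphi_s((2t-1)^2)$. These bounds grow polynomially and have at most a logarithmic singularity.

Take $\lambda=c+\theta$ with $\theta$ in a fixed compact set. By the bounds just given, the event $|\tau-1|>1/4$ contributes an exponentially small amount to $\mathbb E\Psi_s(\tau)$ as $c\to\infty$. Further,
$$\mathbb E(\tau-1)=-\frac\theta\lambda,\qquad\mathbb E(\tau-1)^2=\frac{c+\theta^2}{\lambda^2},\qquad\mathbb E|\tau-1|^3=O(c^{-3/2}).$$
Therefore
$$\mathbb E\Psi_s(\tau)=\frac{1-(2-s)\bar\beta-\theta}{c}+O(c^{-3/2}).\tag{4.4}$$
The zero $\lambda_s$ is unique, so $\lambda_s=c+1-(2-s)\bar\beta+O(c^{-1/2})$. This is (3.1). ∎

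## 5 The batch size: Proofs of Theorems 3.2 and 3.3

Put
$$s_d=\max\Big\{0,\frac{3-d}2\Big\},\qquad \ell_c=\frac c2+\frac58 .$$
We first prove that $L_s$ decreases in $b$ in the region $\lambda\ge\ell_c$. We then show that the zero $\lambda_s$ lies in this region.

### 5.1 Three kernels

Let $E_j(y)=\int_1^\infty e^{-yt}t^{-j}\,dt$. For $v>0$ define
$$\rho_0(v)=\frac{v\,g_p(v)}p,\qquad\rho_j(v)=\int_0^vg_p(v-y)\,yE_j(y)\,dy\quad(j=1,2),\qquad\delta=\rho_1-\rho_2>0 .$$
From $\int_0^\infty y^iE_j(y)\,dy=i!/(i+j)$ we obtain
$$\int\rho_2=\frac13,\qquad\int\delta=\frac16,\qquad\int v\,\delta(v)\,dv=\frac{p+1}6 .\tag{5.1}$$

**Lemma 5.1.** *Let $F$ be smooth on $[0,\infty)$, with $F,F',F''$ of polynomial growth. Then*
$$\int\rho_0F'-\int F\,\partial_pg_p=\int\rho_1F'',\qquad\int(\rho_0-2\rho_1)F=-\int\rho_2F' .\tag{5.2}$$

*Proof.* The Laplace transforms of $g_p$, $\rho_0=g_{p+1}$ and $yE_1(y)$ are
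$$(1+z)^{-p},\qquad(1+z)^{-p-1},\qquad z^{-2}\Big(\log(1+z)-\frac z{1+z}\Big).$$
So the first identity holds for $F(v)=e^{-zv}$. By uniqueness of Laplace transforms it holds in the sense of distributions, and it extends to the given $F$ because all kernels decay exponentially.

For the second identity, note that $\rho_0$ is the convolution of $g_p$ with $e^{-y}$. The function $yE_2(y)$ vanishes at $0$ and has derivative $e^{-y}-2yE_1(y)$. Hence $\rho_2'=\rho_0-2\rho_1$ and $\rho_2(0)=0$. ∎

**Lemma 5.2.** *The function $m(v)=v\delta(v)/\rho_2(v)$ is increasing, and $m(v)\le\frac12\sqrt{v(p+2)}$.*

*Proof.* **Step 1**: Let $M(z)=\int_0^1u(1-u)^{p-1}e^{-zu}\,du$. Substituting $y=vu$ in the definition of $\rho_j$ gives
$$\rho_j(v)=\frac{v^{p+1}e^{-v}}{\Gamma(p)}\int_0^\infty\frac{M(vt)}{(1+t)^j}\,dt .$$
Thus $m(v)$ is the mean of the probability density on $(0,\infty)$ proportional to $M(z)(v+z)^{-2}$. For $v'>v$, the ratio $(v+z)^2/(v'+z)^2$ increases in $z$. Hence $m$ is increasing.

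**Step 2**: Integrating $\frac{d}{du}\big[u^2(1-u)^pe^{-zu}\big]$ over $(0,1)$ gives Kummer's equation
$$zM''+(p+2+z)M'+2M=0 .$$
Since $M''>0$, the function $(p+2+z)^2M(z)$ is decreasing. So $m(v)$ is at most the mean of the density proportional to $(v+z)^{-2}(p+2+z)^{-2}$.

The substitution $z=t\sqrt{v(p+2)}$ turns this density into a multiple of $(t^2+2\theta t+1)^{-2}$, where $\theta\ge1$. It remains to show that the mean of $t$ is at most $1/2$. With $t=e^x$,
$$\int_0^\infty\frac{1-2t}{(t^2+2\theta t+1)^2}\,dt=\frac14\int_{\mathbb R}\frac{\cosh x-2}{(\cosh x+\theta)^2}\,dx .$$
For $\theta=1$ the left side equals $\frac13-\frac26=0$. Passing to $\theta\ge1$ multiplies the integrand on the right by $(\cosh x+1)^2/(\cosh x+\theta)^2$, which is nondecreasing in $\cosh x$. By (2.1), the integral is nonnegative. ∎

### 5.2 The derivative in the batch size

**Proposition 5.3.** *Let $d\ge2$, $s_d\le s<1$ and $b_0\ge1$. Suppose that $\lambda\ge\ell_c$ holds for the pair $(\eta,b_0)$. Then $b\mapsto L_s(\eta,b)$ is strictly decreasing on the real half-line $[b_0,\infty)$.*

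*Proof.* The hypothesis forces $\eta<4$. Hence $\lambda\ge\ell_c$ for all $b\ge b_0$. Note that $p,q\ge1/2$ and $q\ge1-s$. Put $\nu=1-s/2\in(1/2,1]$ and $f=\varphi_s(D)$.

**Step 1**: We compute the derivative at fixed $\eta$. Fix $w>0$, so that $D(\cdot,w)$ is bounded away from zero on $[0,\infty)$. The function $f$ depends only on $(\zeta v,\zeta w)$, and $\zeta=\eta/p$. Also $f_w=\zeta^2vD^{-\nu}$. By the first identity in (5.2),
$$
\begin{aligned}
-\frac d{dp}\int fg_p\,dv&=\int\frac{g_p}p\,(vf_v+wf_w)\,dv-\int f\,\partial_pg_p\,dv\\
&=\int\big(\zeta^2w\rho_0D^{-\nu}+\rho_1f_{vv}\big)\,dv .
\end{aligned}
$$
We have
$$D_v=\zeta(2\zeta v+\zeta w-2),\qquad D_v^2=\zeta^2\big(4D-\zeta w(4-\zeta w)\big),$$
and therefore
$$f_{vv}=\zeta^2\Big(-2(1-s)D^{-\nu}+\nu\zeta w(4-\zeta w)D^{-\nu-1}\Big).$$

Next we integrate over $w$. The only singularity is at $(v,w)=(1/\zeta,0)$. Near this point, the $v$-integrals of $D^{-\nu}$ and $wD^{-\nu-1}$ are $O(w^{1/2-\nu})$, locally uniformly in $p$. This bound is integrable against $g_q$, because $\nu-\frac12=\frac{1-s}2<q$. By Fubini's theorem, $L_s$ is locally absolutely continuous in $p$, with
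$$-\frac1{\zeta^2}\frac{dL_s}{dp}=\mathbb E\int\Big[\big(W\rho_0-2(1-s)\rho_1\big)D^{-\nu}+\nu\zeta W(4-\zeta W)\rho_1D^{-\nu-1}\Big]dv.\tag{5.3}$$
Here and in the rest of the proof, $D=D(v,W)$.

**Step 2**: We remove the terms containing $D^{-\nu}$ by two integrations by parts. First replace $1-s$ by $q$ in (5.3). This can only decrease the right side, and it is the point at which the threshold $(3-d)/2$ enters.

For $v\ne1/\zeta$, the gamma identity $\mathbb E[WF'(W)]=\mathbb E[(W-q)F(W)]$ gives
$$q\,\mathbb ED^{-\nu}=\mathbb E\big[WD^{-\nu}\big]+\nu\zeta^2v\,\mathbb E\big[WD^{-\nu-1}\big].$$
Consequently
$$-\frac1{\zeta^2}\frac{dL_s}{dp}\ge\mathbb E\int W\Big[(\rho_0-2\rho_1)D^{-\nu}+\nu\zeta\rho_1(4-2\zeta v-\zeta W)D^{-\nu-1}\Big]dv .$$
By the second identity in (5.2), $\int(\rho_0-2\rho_1)D^{-\nu}=\nu\int\rho_2D_vD^{-\nu-1}$. Hence
$$-\frac1{\nu\zeta^3}\frac{dL_s}{dp}\ge\mathbb E\int WD^{-\nu-1}\Big[2\rho_2+\delta\,(4-2\zeta v-\zeta W)\Big]dv .$$

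The density $wg_q(w)/q$ has mean $q+1$, and $D^{-\nu-1}$ decreases in $w$. So $\mathbb E[W^2D^{-\nu-1}]\le(q+1)\,\mathbb E[WD^{-\nu-1}]$. We arrive at
$$-\frac1{\nu\zeta^3}\frac{dL_s}{dp}\ge\int_0^\infty S(v)\,\omega(v)\,dv,\tag{5.4}$$
where
$$S(v)=2\rho_2(v)+\delta(v)\big(4-\zeta(q+1)-2\zeta v\big),\qquad\omega(v)=\mathbb E\big[WD(v,W)^{-\nu-1}\big].$$

**Step 3**: We establish three properties of $S$, using $2\lambda\ge p+q+5/4$ and $\zeta=2/\lambda$.

*(a) The integral of $S$ is nonnegative.* By (5.1) and $q\ge1/2$,
$$\int S=\frac{8-\zeta(2p+q+3)}6=\frac{4\lambda-(2p+q+3)}{3\lambda}\ge0 .$$

*(b) The function $S$ changes sign at most once, from plus to minus.* Indeed,
$$\frac{S(v)}{v\delta(v)}=\frac2{m(v)}+\frac{4-\zeta(q+1)}v-2\zeta.\tag{5.5}$$
This is strictly decreasing, by Lemma 5.2 and $\zeta(q+1)<4$.

*(c) We have $S(\lambda)\ge0$.* At $v=\lambda$, the right side of (5.5) equals $2/m(\lambda)-2(q+1)/\lambda^2$. By Lemma 5.2 it suffices that $4\lambda^3\ge(p+2)(q+1)^2$. This follows from
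$$\big(p+q+\tfrac54\big)^3-2(p+2)(q+1)^2\ge0 .$$
To verify the last inequality, put $p=\frac12+x$ and $q=\frac12+y$ with $x,y\ge0$. The left side becomes $(\frac94+x+y)^3-(5+2x)(\frac32+y)^2$, a polynomial with nonnegative coefficients.

**Step 4**: If $S$ has no zero, it is positive and so is the right side of (5.4). Otherwise it has a single zero $v_1$, and $v_1\ge\lambda=2/\zeta$.

For every $w$, the function $D(\cdot,w)$ is strictly convex and $D(0,w)=1\le D(v_1,w)$. Hence $D(v,w)<D(v_1,w)$ for $0<v<v_1$, and the reverse inequality holds for $v>v_1$. So $\omega(v)-\omega(v_1)$ has the same sign as $S(v)$. By (a),
$$\int S\omega>\omega(v_1)\int S\ge0 .$$
Together with (5.4), this proves the proposition. ∎

### 5.3 Locating the zero

**Lemma 5.4.** *For $d\ge2$, $b\in\mathbb N$ and $s\ge s_d$, we have $\lambda_s(b,d)>\ell_c$.*

*Proof.* Since $\lambda_s$ increases with $s$, we may take $s=s_d$. Recall that $2c=b+d-1$ is an integer.

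**Step 1**: Let $c\ge7/2$. Put $d'=\min\{d,3\}$ and $b'=b+d-d'$. This changes neither $c$ nor $s_d$. In dimension $d'$, the pair $(\eta,b)=(2,b')$ has
$$\lambda=b'/2\ge c-1\ge\ell_c .$$
By Proposition 5.3, $L_s(2,\cdot)$ is strictly decreasing on $[b',\infty)$. By (4.2) and (4.4), its limit is $0$. So $L_s(2,b')>0$, which means $\lambda_s(b',d')>b'/2$. Lemma 4.1 now gives $\lambda_s(b,d)>b'/2\ge\ell_c$.

**Step 2**: Let $c\le3$. Write $\ell=\ell_c$, $\Psi=\Psi_s$ and $u(t)=t^{c-1}e^{-\ell t}$. We must show that
$$I_-:=\int_0^1|\Psi|\,u\ <\ I_+:=\int_1^\infty\Psi\,u .$$
We start with two general bounds:
$$\Psi(t)\ge1-\frac1t\quad(t\ge1),\qquad\int_0^1|\Psi|\le\frac13 .\tag{5.6}$$
The first follows from (4.3), from $\varphi_s\ge\log$, and from $\log x\ge2(x-1)/(x+1)$ for $x\ge1$.

For $d=2$ we have $s=1/2$, and (4.3) reads
$$\Psi(t)\ge|2t-1|^{1/2}-1.\tag{5.7}$$
This gives the second bound. For $d\ge3$ we have $s=0$, $p\le2$ and $q\ge1$. Comparison with $\mathrm{Beta}(3,1)$ shows that $\mathbb E\tilde\beta^{j-1}\le3/(j+2)$. Expanding the logarithm,
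$$\int_0^1|\Psi|\le\frac14\sum_{j\ge1}\frac3{j(j+2)}\int_0^1\big(4t(1-t)\big)^jdt\le\frac14\Big(\frac23+\frac8{15}\cdot\frac54\Big)=\frac13 .$$

**Step 3**: The three smallest cases need slightly better bounds.

*Case $(b,d)=(1,2)$.* Here $\beta=\cos^2(\theta/2)$ with $\theta$ uniform on $(0,2\pi)$, and $1+4\beta t(t-1)=|1-t-te^{i\theta}|^2$. Jensen's formula gives
$$\Psi_0(t)=\log\max\{t,1-t\}.\tag{5.8}$$
Jensen's inequality then gives $\Psi_{1/2}(t)\ge2\big(\max\{t,1-t\}^{1/2}-1\big)$. Hence $\int_0^1|\Psi|\le\frac23(\sqrt2-1)$. Integrating by parts and using convexity of $t^{-1/2}$,
$$I_+\ge\frac1\ell\int_1^\infty t^{-1/2}e^{-\ell t}dt\ge\frac{e^{-\ell}}{\ell^2}\Big(1+\frac1\ell\Big)^{-1/2}.$$

*Case $(b,d)=(2,2)$.* For $t\ge1$ we have $\sqrt{2t-1}+1\le2\sqrt t$. So (5.7) gives $\sqrt t\,\Psi(t)\ge t-1$.

*Case $(b,d)=(1,3)$.* By Lemma 4.1, $\Psi$ is at least the function in (5.8). Hence $\int_0^1|\Psi|\le1-\log2$. For $t\ge1$ we have $(\sqrt t\log t)''=-\frac14t^{-3/2}\log t\ge-\frac18$, and so
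$$\sqrt t\,\Psi(t)\ge(t-1)-\tfrac1{16}(t-1)^2 .$$

**Step 4**: Since $\Psi$ is symmetric on $(0,1)$, we may replace $u(t)$ in $I_-$ by $\frac12(u(t)+u(1-t))$. For $c=1$ this is at most $\frac12(1+e^{-\ell})$, by convexity. For $c=2$ it is at most $u(1/2)$, because $u$ is concave on $[0,1]$. In the other cases we bound it by the maximum of $u$.

For $I_+$ we use Step 3 when $c\le3/2$, and (5.6) when $c\ge2$. For $c=5/2$ we also use $\sqrt{2t}\ge1+\sqrt{t-1}$. With $K=e^{-\ell}\ell^{-2}$, the resulting bounds are as follows.

| Case | $\ell$ | Upper bound for $I_-$ | Lower bound for $I_+$ |
|---|---|---|---|
| $(b,d)=(1,2)$ | $9/8$ | $\frac13(\sqrt2-1)(1+e^{-\ell})<0.183$ | $K(1+1/\ell)^{-1/2}>0.186$ |
| $(b,d)=(2,2)$ | $11/8$ | $\frac13(2e\ell)^{-1/2}<0.122$ | $K>0.133$ |
| $(b,d)=(1,3)$ | $11/8$ | $(1-\log2)(2e\ell)^{-1/2}<0.113$ | $K\big(1-\frac1{8\ell}\big)>0.121$ |
| $c=2$ | $13/8$ | $\frac16e^{-\ell/2}<0.0740$ | $K>0.0745$ |
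| $c=5/2$ | $15/8$ | $\frac13\big(\frac3{2e\ell}\big)^{3/2}<0.054$ | $\frac K{\sqrt2}\big(1+\frac34\sqrt{\pi/\ell}\big)>0.060$ |
| $c=3$ | $17/8$ | $\frac13\big(\frac2{e\ell}\big)^2<0.040$ | $K(1+2/\ell)>0.051$ |

In every case $I_-<I_+$. ∎

### 5.4 Conclusion of the proofs

*Proof of Theorem 3.2.* By (3.1), for fixed $d$ and $s$,
$$\eta_s(b,d)=\frac{2b}{b+d-3+2s+o(1)}\qquad(b\to\infty).\tag{5.9}$$
In particular, $\eta_s(b,d)\to2$. We distinguish three cases.

**Case $s_d\le s<1$**: Here $d\ge2$. Take $\eta=\eta_s(b,d)$. By Lemma 5.4, Proposition 5.3 applies and gives $L_s(\eta,b+1)<L_s(\eta,b)=0$. By Theorem 3.1, $\eta_s(b+1,d)>\eta_s(b,d)$.

**Case $s\ge1$**: This is the argument of [7]. For a batch of size $b+1$, the vector $Ae_1$ is the average of the corresponding vectors for the $b+1$ sub-batches of size $b$. Convexity of $|x|^s$ gives $L_s(\eta,b+1)\le L_s(\eta,b)$. The inequality is strict, because with positive probability two of these vectors have first coordinates of opposite signs. We conclude as in the first case.

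Together, these two cases give assertion 1 on taking $s=\alpha(\eta,b)$.

**Case $0\le s<(3-d)/2$**: By (5.9), $\eta_s(b,d)>2$ for all large $b$, so the sequence is not increasing. If $s>0$, fix such a $b$ and put $\eta=\eta_s(b,d)$. Then $\alpha(\eta,b)=s$. Since $\eta_0(b',d)\to2<\eta$, Theorem 3.1 gives $\gamma>0$ at $(\eta,b')$ for all large $b'$. This is assertion 2. ∎

*Proof of Theorem 3.3.* It remains to prove (3.2). Since $\Psi_2(t)=t(t-1)$, we have $\lambda_2=c+1$. Thus $\eta_0>\eta_2=2b/(b+d+1)$.

By Theorem 3.2, $\eta_0(b',3)<2$ for every $b'\in\mathbb N$. Together with Lemma 4.1, this gives
$$\lambda_0(b,d)\ge\lambda_0(b+d-3,3)>\frac{b+d-3}2 ,$$
which is the upper bound. ∎

## 6 General covariance: Proof of Theorem 3.4

Let $\mathcal E\cong\mathbb R^r$ be the eigenspace of $\Sigma$ for the eigenvalue $1$, and let $P$ be the orthogonal projection onto it. Denote by $A^\circ$, $k^\circ$ and $\gamma^\circ$ the objects of the standard Gaussian model on $\mathcal E$, with the same $\eta$ and $b$.

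**Lemma 6.1.** *If $r\ge2$, then $\gamma\ge\gamma^\circ$ and $k(s)\ge k^\circ(s)$ for all $s>0$. If $r=1$, then $k(s)\ge k^\circ(s)$ for $s\ge1$.*

*Proof.* Fix $x$ with $z=Px\ne0$. Put
$$\sigma^2=\langle x,\Sigma x\rangle\ge|z|^2,\qquad t_i=\langle a_i,x\rangle,\qquad Z=\sigma^{-2}\sum_it_i^2\sim\chi^2_b .$$
Given $t_1,\dots,t_b$, the vector $PHx=\sum_it_iPa_i$ is Gaussian on $\mathcal E$. Its mean is $Zz$ and its covariance is
$$Z(\sigma^2I-zz^\top)=Z(|z|^2I-zz^\top)+Z(\sigma^2-|z|^2)I .$$
The mean and the first summand are those of the standard model started at $z$. So $PAx$ has the law of $A^\circ z$ plus a centred isotropic Gaussian vector, which is conditionally independent of $A^\circ z$ given $Z$.

For $r\ge2$, the functions $\log|\cdot|$ and $|\cdot|^s$ are subharmonic on $\mathbb R^r$. For $s\ge1$, the function $|\cdot|^s$ is convex. In the respective cases we obtain
$$\mathbb E\log|PAx|\ge\log|Px|+\gamma^\circ,\qquad\mathbb E|PAx|^s\ge k^\circ(s)\,|Px|^s .$$
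Iterating these inequalities proves the lemma. ∎

*Proof of Theorem 3.4.* **Step 1**: Assertion 1 follows from Lemma 6.1, Theorem 3.1 and (3.2).

Let $r\le2$ and $\eta\ge2$. Theorem 3.2 gives $\eta_{s_r}(b,r)<2$, so $k(s_r)\ge k^\circ(s_r)>1$. By log-convexity of $k$, a stable pair must have $\alpha<s_r$. This is assertion 2.

**Step 2**: For assertion 3, take $\eta=2$ and write
$$A=\bar A+b^{-1/2}G,\qquad\bar A=I-2\Sigma,\qquad G=-2b^{-1/2}\sum_{i=1}^b(a_ia_i^\top-\Sigma).$$
The matrix $G$ is centred, its covariance does not depend on $b$, and its third moments are bounded in $b$. For $\varepsilon>0$ let
$$N(x)=\big(|Px|^2+\varepsilon|x-Px|^2\big)^{s/2}.$$
On $\mathcal E$ we have $\bar A=-I$, and the other eigenvalues of $\bar A$ lie in $(-1,1)$. Hence $N(\bar Ax)\le N(x)$, with equality only for $x\in\mathcal E$.

For unit vectors $x$ near $\mathcal E$, the vector $\bar Ax$ stays away from zero. Taylor's formula gives, uniformly in such $x$,
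$$\mathbb EN(Ax)=N(\bar Ax)+\frac{T(x)}{2b}+O(b^{-3/2}),\qquad T(x)=\mathbb E\big\langle Gx,\nabla^2N(\bar Ax)\,Gx\big\rangle .\tag{6.1}$$
The function $T$ is continuous and does not depend on $b$. For a unit vector $x\in\mathcal E$,
$$\operatorname{Cov}(Gx)=4(\Sigma+xx^\top),\qquad\nabla^2N(-x)=s\big(P+\varepsilon(I-P)+(s-2)xx^\top\big).$$
Therefore
$$T(x)=4s\big(r-3+2s+\varepsilon(\operatorname{tr}\Sigma-r)\big).$$
Since $s<(3-r)/2$, we can fix $\varepsilon$ so that this is negative.

**Step 3**: Choose an open neighbourhood of the unit sphere of $\mathcal E$, inside the unit sphere of $\mathbb R^d$, on which (6.1) holds and $T$ stays below a negative constant. There $\mathbb EN(Ax)<N(x)$ for all large $b$. On the compact complement, $\mathbb EN(Ax)$ converges uniformly to $N(\bar Ax)<N(x)$. So for all large $b$,
$$\max_{|x|=1}\frac{\mathbb EN(Ax)}{N(x)}<1 .$$
For each such $b$, this inequality persists for $\eta$ near $2$ by continuity. Since $N(x)$ is comparable to $|x|^s$, iteration gives $k(s)<1$. Hence $\gamma<0$ and $\alpha>s$. ∎
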